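\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}{Question}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Pseudo-Deterministic $k$-Median Clustering:\\ Tight Bounds for Multi-Pass and Shortest-Path Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costa and Farokhnejad [ICALP'25] showed that fast \textbf{deterministic} algorithms for metric $k$-median on $n$ points cannot achieve a constant approximation when $k$ is small, although \textbf{randomized} ones can. We ask whether the obstacle is the lack of random bits or the need to give the same answer on every run. To separate the two, we study \textbf{pseudo-deterministic} algorithms, which may use any amount of randomness but must return one fixed solution with probability at least $2/3$.

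Our main result concerns algorithms that make $\delta$ passes over the points, in orders that may be random but do not depend on the distances, and hold $k\delta$ points at a time. Their other memory is unrestricted. For all $k\le n/2$ and $\delta\ge 2\log(2n/k)$, we show that the optimal approximation ratio is
\[
\Theta\!\left(1+\frac{\log(n/k)}{\log\delta}\right)
\]
\emph{for deterministic and pseudo-deterministic algorithms alike}. In contrast, a single randomized pass gives a constant ratio with polylogarithmic $\delta$. For passes in stream order and $k\ge2$, the lower bound holds even if only the partition into clusters has to be reproduced.

We also consider graphs that are accessed through $q$ multi-source shortest-path computations. For $k\le n/2$ and $q$ at least a large enough power of $\log n$, the optimal ratio is $\Theta(1+\log n/\log q)$, again for both kinds of algorithm. The case of unrestricted distance queries remains open, and we prove that our method cannot settle it.
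\end{abstract}

\section{Introduction}

In the \emph{metric $k$-median} problem, the input is a metric $d$ on a set $V$ of $n$ points. We have to choose a set $S\subseteq V$ of at most $k$ \emph{centers} so that $\cost(S):=\sum_{x\in V}d(x,S)$ is as small as possible. Large instances are handled by algorithms that look at only a small fraction of the distances.

\medskip\noindent\textbf{Randomized and Deterministic $k$-Median.}
With random sampling, one can find an $O(1)$-approximation in $\tilde O(nk)$ time \cite{MP02}, in one pass while storing $k\polylog n$ points \cite{COP03}, or in near-linear time on a graph \cite{Tho04}. Deterministic algorithms are provably weaker. Building on Guha et al.~\cite{GMMO00}, Costa and Farokhnejad \cite{CF25} obtained a deterministic $O(\log(n/k))$-approximation in $\tilde O(nk)$ time. They also proved a lower bound of $\Omega(\log n/(\log k+\log\log n))$ on the ratio of every deterministic algorithm that is this fast.

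\medskip\noindent\textbf{Reproducible Clustering.}
A main reason to want a deterministic clustering algorithm is that two people who run it on the same data get the same clusters. This does not require determinism. An algorithm is \emph{pseudo-deterministic} \cite{GG11} if each input has a \emph{canonical} output that is returned with probability at least $2/3$.

The lower bound of \cite{CF25} says nothing about such algorithms. Its adversary builds the metric in response to the queries, which is only legitimate when there are no random bits. Moreover, a few random queries reveal that the output on the resulting instance is bad. So sampling might give solutions that are both good and reproducible.

\begin{framed}
\begin{question}\label{q}
Can a pseudo-deterministic $k$-median algorithm beat the approximation ratio of deterministic algorithms with the same resources?
\end{question}
\end{framed}

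\subsection{Our Results}

We show that, up to constant factors, the answer is no in two models, and we determine the optimal ratio in both. Throughout the paper, $k\le n/2$.

A \emph{$\delta$-scan algorithm} makes at most $\delta$ passes over the points. It keeps a cache of at most $k\delta$ points and can query distances among these and the current point. It manages the cache adaptively and has unlimited other memory. The orders of the passes may be random, but may not depend on the distances (see Section~\ref{sec:prelim}). For $\delta=\polylog n$, this class contains the algorithms of \cite{MP02,COP03,CF25}, and every streaming algorithm that stores $k\polylog n$ points and makes $\polylog n$ passes.

\begin{theorem}\label{thm:main}
Let $\delta\ge2\log(2n/k)$ be an integer. Every pseudo-deterministic $\delta$-scan algorithm for $k$-median has approximation ratio $\Omega(\log(n/k)/\log\delta)$.
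\end{theorem}

\begin{theorem}\label{thm:alg}
For every integer $\delta\ge2\log(2n/k)$, there is a deterministic $\delta$-scan algorithm for $k$-median that has approximation ratio $O(1+\log(n/k)/\log\delta)$ and runs in $\tilde O(nk\delta)$ time.
\end{theorem}

\emph{In this model, the whole gap between randomized and deterministic algorithms is thus the price of a reproducible answer.} In particular, for $k=n^{o(1)}$, a pseudo-deterministic streaming algorithm with a constant ratio needs $n^{\Omega(1)}$ memory or passes. Memory $n^{\epsilon}$ already suffices for a constant ratio in one deterministic pass \cite{GMMO00}.

Theorem~\ref{thm:main} also says something about deterministic algorithms. The lower bound of \cite{CF25} is only a constant for $k=n^{\Omega(1)}$. For $\delta=\polylog n$, ours is $\Omega(\log n/\log\log n)$ for all $k\le n^{0.99}$. Among scan algorithms with polylogarithmic $\delta$, the algorithm of \cite{CF25} is therefore optimal up to a factor of $O(\log\log n)$ for every $k$. Theorem~\ref{thm:alg} removes this factor, still in $\tilde O(nk)$ time.

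The lower bound survives several relaxations (Section~\ref{sec:lower}). It applies to algorithms that only estimate the optimal cost. For $k\ge2$ and passes in stream order, it applies to algorithms that only output a partition. If the canonical output may depend on a seed of $b$ bits, it becomes $\Omega(\log(n/k)/(b+\log\delta))$.

\medskip\noindent\textbf{Our Results for Graphs.}
On a graph, the natural unit of work is one multi-source run of Dijkstra's algorithm, which we refer to as a \emph{shortest-path call}.

\begin{theorem}\label{thm:graph}
Consider $k$-median algorithms that access an $n$-vertex graph only through $q\ge2$ shortest-path calls. Every pseudo-deterministic such algorithm has ratio $\Omega(\log n/\log q)$. For deterministic algorithms, this holds on graphs with $O(n)$ edges. Conversely, there is a constant $C$ such that, for $q\ge\log^Cn$, a deterministic polynomial-time such algorithm has ratio $O(1+\log n/\log q)$.
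\end{theorem}

\noindent\textbf{Our Results for $k$-Means.}
The three theorems hold for $k$-means with every ratio squared.

\medskip\noindent\textbf{What Remains Open.}
We do not answer Question~\ref{q} for algorithms that make $\tilde O(nk)$ arbitrary adaptive distance queries. Appendix~\ref{sec:barrier} shows that this needs a different method. There is a canonical $O(1)$-approximate $1$-median that is always determined by $O(n\log n)$ distances, and a \emph{quantum} algorithm finds it with $\tilde O(n)$ queries.

\subsection{Related Work}

The closest lower bounds are the adversary arguments of Chang \cite{Cha16}, Bateni et al.~\cite{BEF23}, and Costa and Farokhnejad \cite{CF25}. Our hard instances have the same general shape as theirs, with a tight core and a few distant points, but we reach them differently.

Goldreich, Goldwasser and Ron \cite{GGR13} initiated the study of pseudo-deterministic query complexity, and we borrow their idea of passing to an extremal input with a given canonical output. See \cite{GIPS21} for later work and \cite{AGL26} for the quantum setting. Lower bounds for pseudo-deterministic streaming are known for problems such as finding duplicates and estimating frequency moments \cite{GGMW20,Freq26}. They count bits of memory, while ours count stored points. Replicable clustering \cite{EKM23} is a different notion, in which two runs share their random bits and see different samples. Forster et al.~\cite{FNRS26} give fast randomized and deterministic clustering algorithms for graphs. Theorem~\ref{thm:graph} does not restrict algorithms that inspect the edges directly.

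\subsection{Organization}

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:overview} outlines the proofs. We prove Theorems~\ref{thm:alg}, \ref{thm:main} and~\ref{thm:graph} in Sections~\ref{sec:alg}, \ref{sec:lower} and~\ref{sec:graph}, respectively. Section~\ref{sec:means} treats $k$-means.

\section{Preliminaries}\label{sec:prelim}

Let $V=\{1,\dots,n\}$. Points are unweighted, and distances between distinct points lie in $[1,\Delta]$ for a known $\Delta$. The notation $\tilde O(\cdot)$ suppresses factors polylogarithmic in $n$ and $\Delta$, and logarithms are binary by default. For $U\subseteq V$, let $\cost(S,U):=\sum_{x\in U}d(x,S)$, and let $\OPT_k(U)$ be its minimum over $S\subseteq U$ with $|S|\le k$.

\medskip\noindent\textbf{Scan Algorithms.}
A $\delta$-scan algorithm first uses its random bits, and nothing else about the input, to choose at most $\delta$ orderings of $V$. It makes one pass in each ordering. At the start of a pass, it may load any $k\delta$ points into its cache. When a point arrives, the algorithm may query any distances among this point and the cached ones, and then keeps at most $k\delta$ of these points. It may remember all answers and compute without limit. We say that it works in \emph{stream order} if every ordering is $1,\dots,n$ or $n,\dots,1$.

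\medskip\noindent\textbf{Sensitive Pairs.}
For a pseudo-deterministic algorithm, we write $f(d)$ for the canonical output on the metric $d$. The approximation ratio of the algorithm is that of $f$. A pair of points is \emph{sensitive at $d$} if some metric $d'$ differs from $d$ only on this pair and has $f(d')\ne f(d)$. The next observation is standard.

\begin{lemma}\label{lem:sens}
On input $d$, every pair that is sensitive at $d$ is queried with probability at least $1/3$.
\end{lemma}

\begin{proof}
Run the algorithm on $d$ and $d'$ with the same random bits. With probability at least $1/3$, both runs return their canonical outputs. The runs then differ, so the pair is queried.
\end{proof}

\noindent\textbf{Known Tools.}
Our algorithm uses the following facts, all of which appear in \cite{CF25}. The third is due to Chrobak, Kenyon and Young \cite{CKY06}, and the fourth combines \cite{GMMO00} with \cite{MP00}.

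\begin{lemma}\label{lem:tools}
Let $\varnothing\ne X\subseteq U\subseteq V$.
\begin{enumerate}
\item[(a)] Some $Y\subseteq X$ with $|Y|\le k$ has $\cost(Y,U)\le\cost(X,U)+2\,\OPT_k(U)$.
\item[(b)] Every partition $Q$ of $V$ satisfies $\sum_{W\in Q}\OPT_k(W)\le2\,\OPT_k(V)$.
\item[(c)] If $|X|>k$, then deleting the center of $X$ that is cheapest to delete raises $\cost(X,U)$ by at most $2\,\OPT_k(U)/(|X|-k)$. Any sequence of such \emph{reverse greedy} steps takes $\tilde O(|U||X|)$ time.
\item[(d)] Given at most $2k$ centers of cost at most $\beta\,\OPT_k(V)$, where $\beta\ge1$, and their distances to all points, an $O(\beta)$-approximation with $k$ centers can be found deterministically in $\tilde O(nk)$ time.
\end{enumerate}
\end{lemma}

\section{Technical Overview}\label{sec:overview}

\subsection{The Extremal Input Argument}

Let $k=1$, and let $z$ be the canonical output when all distances are $2$. Among the pairs that avoid $z$, reduce as many as possible to $1$ subject to keeping the output $z$. Every such pair that remains at $2$ is sensitive. By Lemma~\ref{lem:sens}, an algorithm with $o(n^2)$ queries leaves only $o(n^2)$ of them. Some point then has cost $n+o(n)$, while $z$ has cost $2(n-1)$.

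\subsection{The Barrier at Ratio 2}

To get a larger gap, we would like to start with all distances equal to a large number $h$. The triangle inequality now gets in the way. If the sensitive pairs include a perfect matching at distance $h$, the optimum cannot fall below $nh/2$. So a linear number of sensitive pairs can stop the process.

\subsection{Idea I: A Skeleton}

A scan algorithm can query a large matching only if most of its pairs arrive close together. Randomness does not help here, since a sensitive pair has to be queried with \emph{constant} probability. Each point has few partners that are this likely to arrive near it, and they do not depend on the input. We make these pairs short from the start, giving length about $j$ to pairs that tend to arrive within $kM^j$ steps, where $M=\Theta(\delta^2)$. We call the resulting metric a \emph{skeleton}. To query a pair that is long in the skeleton, the algorithm has to hold one endpoint for a long time. Hence a few points cover all the long sensitive pairs.

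\subsection{Idea II: Descending One Level at a Time}

We apply the extremal argument $h$ times. Each phase shrinks the distances inside a \emph{core} by one and leaves behind the points that cover the sensitive pairs. A phase does not need to know which pairs will be sensitive later. The triangle inequality forces us to leave behind skeleton neighborhoods of these points as well. The growth of the neighborhoods exactly offsets the decay in the size of the covers, so most points descend almost to the bottom. The canonical centers stay at the top.

\section{Our Deterministic $k$-Median Algorithm}\label{sec:alg}

In this section, we prove Theorem~\ref{thm:alg}. We use the hierarchy of \cite{CF25}, but merge $\Theta(\delta)$ blocks at a time instead of two. This requires a solver for restricted $k$-median \cite{BCG24} whose additive error does not grow with the number of candidates. Reverse greedy alone is only known to give error $O(\log(|X|/k))\cdot\OPT_k(U)$, so we alternate it with a threshold greedy step in the style of \cite{BV14}.

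\begin{lemma}\label{lem:restricted}
Given $\varnothing\ne X\subseteq U$ and all distances between $X$ and $U$, we can deterministically find, in $\tilde O(|U||X|)$ time, a set $S\subseteq X$ with $|S|\le2k$ and $\cost(S,U)\le\cost(X,U)+11\,\OPT_k(U)$.
\end{lemma}

\subsection{Our Algorithm}

Let $D:=\lfloor\delta/2\rfloor\ge2$ and $\ell:=\lceil\log_D(n/k)\rceil$. For $0\le i\le\ell$, let $Q_i$ be the partition of $V$ into consecutive intervals of length $kD^i$, the last of which may be shorter. Set $S_U:=U$ for $U\in Q_0$.

\begin{framed}
\noindent For $i=1,\dots,\ell$ and each $U\in Q_i$, let $X_U$ be the union of the sets $S_W$ over the blocks $W\in Q_{i-1}$ inside $U$. Compute $S_U$ by applying Lemma~\ref{lem:restricted} to $X_U$ and $U$. At the end, apply Lemma~\ref{lem:tools}(d) to $S_V$.
\end{framed}

\subsection{Analysis}

\noindent\textbf{Approximation Ratio.}
Let $c_i:=\sum_{U\in Q_i}\cost(S_U,U)$, so that $c_0=0$. Since $\sum_{U\in Q_i}\cost(X_U,U)\le c_{i-1}$, Lemmas~\ref{lem:restricted} and~\ref{lem:tools}(b) give $c_i\le c_{i-1}+22\,\OPT_k(V)$. Thus $\cost(S_V)\le22\ell\,\OPT_k(V)$, and the output is an $O(\ell)$-approximation.

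\medskip\noindent\textbf{Resources.}
Each level uses a forward and a backward pass. While crossing a block $U$, we cache the points of $X_U$ seen so far and compare every arriving point with them. The two passes reveal all distances between $X_U$ and $U$. The cache holds $|X_U|\le2kD\le k\delta$ points, and there are $2\ell\le2\log(2n/k)\le\delta$ passes. Each level takes $\tilde O(nk\delta)$ time. The final step needs no new distances.

\subsection{Proof of Lemma~\ref{lem:restricted}}

We omit $U$ from the notation. If $|X|\le2k$, we return $X$. Otherwise $\OPT_k\ge1$. For $S\subseteq X$, let $e(S):=\cost(S)-\cost(X)\ge0$. Start from any $2k$ points of $X$ and repeat the following $\lceil\log(n\Delta)\rceil$ times, stopping early if $e(S)=0$.

\begin{framed}
\noindent Set $\theta:=e(S)/(2k)$. Go through $X$ once, adding each point that lowers the current cost by at least $\theta$. Then apply reverse greedy until $2k$ centers remain.
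\end{framed}

Let $S$ be the set at the start of an iteration and $S'$ the set after the additions. The cost can fall by at most $e(S)$, so $|S'|\le4k$. The gain from adding a point can only decrease as the set grows. Hence every point of $X$ gains less than $\theta$ when added to $S'$. For the set $Y$ of Lemma~\ref{lem:tools}(a), we get $\cost(S')\le\cost(S'\cup Y)+k\theta$, and so $e(S')\le e(S)/2+2\,\OPT_k$.

By Lemma~\ref{lem:tools}(c), the deletions add at most $\sum_{j=k+1}^{3k}(2/j)\,\OPT_k\le3\,\OPT_k$. An iteration therefore replaces $e$ by at most $e/2+5\,\OPT_k$. Initially $e\le n\Delta$, so at the end $e\le1+10\,\OPT_k\le11\,\OPT_k$. Each iteration takes $\tilde O(|U||X|)$ time. \qed

\section{Our Lower Bound for Pseudo-Deterministic $k$-Median}\label{sec:lower}

In this section, we prove the following stronger form of Theorem~\ref{thm:main}. The cost of a partition is obtained by serving each part from its best center in $V$.

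\begin{theorem}\label{thm:lower}
Let $\delta\ge2\log(2n/k)$ be an integer, $M:=24\delta^2$ and $h:=\lfloor\log_M(n/k)\rfloor$. Consider a pseudo-deterministic $\delta$-scan algorithm.
\begin{enumerate}
\item[(i)] If it outputs at most $k\delta$ centers of cost at most $\alpha\,\OPT_k(V)$, then $\alpha\ge h/14$.
\item[(ii)] If it outputs a number between $\OPT_k(V)$ and $\alpha\,\OPT_k(V)$, then $\alpha\ge h/14$.
\item[(iii)] If $k\ge2$, and it works in stream order and outputs a partition into at most $k$ parts of cost at most $\alpha\,\OPT_k(V)$, then $\alpha\ge h/35$.
\end{enumerate}
\end{theorem}

\subsection{The Proof Strategy}

Fix the algorithm and its canonical function $f$. We may assume $h\ge1$. Note that $h\le\delta$, $M\ge384$ and $kM^h\le n$.

A \emph{skeleton} consists of a coloring $\chi:V\to\{1,\dots,k\}$ and a metric $t$ on $V$, with nonzero distances in $\{1,\dots,h\}$, that satisfy the following conditions.
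\begin{enumerate}
\item[(S1)] If $\chi(x)\ne\chi(y)$, then $t(x,y)=h$.
\item[(S2)] For each point $x$ and integer $0\le r<h$, at most $2M^r$ points $y$ have $t(x,y)\le r$.
\item[(S3)] For each metric $d$ and $1\le j\le h$, some set of at most $nM^{3-j}$ points meets every monochromatic pair $\{x,y\}$ that is sensitive at $d$ and has $t(x,y)\ge j$.
\end{enumerate}
We write $t+2$ for the metric obtained by adding $2$ to every nonzero distance of $t$. The proof rests on two lemmas, which we prove in Sections~\ref{sec:skeleton} and~\ref{sec:descent}.

\begin{lemma}\label{lem:skeleton}
A skeleton exists.
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
For every skeleton $(\chi,t)$ and every set $Z$ of at most $k\delta$ points, there is a metric $d_0$ such that
\begin{enumerate}
\item[(a)] $f(d_0)=f(t+2)$;
\item[(b)] $d_0(x,y)\ge t(x,y)$ whenever $x\in Z$ or $\chi(x)\ne\chi(y)$;
\item[(c)] $\OPT_k(V)\le7n$ in the metric $d_0$.
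\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Take a skeleton. For any set $Z$ of at most $k\delta$ points, (S2) shows that at most $2k\delta M^{h-1}\le n/2$ points have $t(x,Z)<h$. Hence
\begin{equation}\label{eq:far}
\sum_{x\in V}t(x,Z)\ge nh/2.
\end{equation}
For (i), apply Lemma~\ref{lem:descent} with $Z:=f(t+2)$. The canonical output on $d_0$ is $Z$. It costs at least $nh/2$, while the optimum is at most $7n$. For (ii), \eqref{eq:far} gives $f(t+2)\ge nh/2$. Lemma~\ref{lem:descent} with $Z:=\varnothing$ gives an instance with the same estimate and optimum at most $7n$.
\end{proof}

We prove (iii) in Section~\ref{sec:partition}. Part (i) also bounds the number of \emph{influential bits}, in the sense of Grossman and Liu \cite{GL19}.

\begin{corollary}
Let $\delta\ge2\log(2n/k)$. Suppose that a $\delta$-scan algorithm takes a seed of $b$ bits and is pseudo-deterministic for each fixed seed. If, on every input, some seed gives an $\alpha$-approximation, then $\alpha=\Omega(\log(n/k)/(b+\log\delta))$.
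\end{corollary}

\begin{proof}
Run the algorithm $O(b+1)$ times with each seed, take the most frequent output for each seed, and return the union. This is a pseudo-deterministic $O((b+1)2^b\delta)$-scan algorithm that outputs at most $2^bk$ centers. Apply Theorem~\ref{thm:lower}(i) and use $\alpha\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:skeleton}}\label{sec:skeleton}

Two points are \emph{$s$-close} in a run if their positions differ by less than $s$ in one of the orderings. The probability of this event does not depend on the input. Let $s_j:=kM^{j-1}$. The \emph{length} of a pair is the least $j\in\{1,\dots,h\}$ such that the pair is $s_j$-close with probability at least $1/6$. If there is no such $j$, the length is infinite. A pair of length $j$ has \emph{weight} $M^{-j}$.

\medskip\noindent\textbf{The Coloring.}
In any run, a point is $s_j$-close to at most $2\delta s_j$ others. It therefore belongs to at most $12\delta s_j$ pairs of length $j$, and its pairs have total weight at most $12\delta kh/M\le k/2$. Following Lov\'asz \cite{Lov66}, choose $\chi$ to minimize the total weight of monochromatic pairs. Recoloring one point does not improve $\chi$, so the monochromatic pairs at each point have total weight at most $1/2$.

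\medskip\noindent\textbf{The Metric.}
Consider the graph of monochromatic pairs of finite length. Let $t(x,y)$ be the minimum of $h$ and the distance from $x$ to $y$ in this graph. Then (S1) holds. Define the weight of a walk as the product of the weights of its edges. The walks from $x$ with $i$ edges have total weight at most $2^{-i}$, so all walks from $x$ have total weight at most $2$. Each $y$ with $t(x,y)\le r<h$ is the end of a walk of weight at least $M^{-r}$. This proves (S2).

\medskip\noindent\textbf{Covering the Sensitive Pairs.}
For $j=1$, the set $V$ satisfies (S3). Let $j\ge2$ and $s:=s_{j-1}$. Cut each pass into $\lceil n/s\rceil\le2n/s$ windows of at most $s$ consecutive arrivals. A point is \emph{carried} in a run if it is in the cache at the start of some window. The number of carried points is at most
\[
\delta\cdot\frac{2n}{s}\cdot k\delta=2\delta^2nM^{2-j}.
\]
Let $C$ be the set of points that are carried with probability at least $1/12$ on input $d$. Then $|C|\le24\delta^2nM^{2-j}=nM^{3-j}$.

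Take a monochromatic pair with $t(x,y)\ge j$ that is sensitive at $d$. Its length is at least $j$, so it is $s$-close with probability less than $1/6$. By Lemma~\ref{lem:sens}, with probability at least $1/6$ it is queried without being $s$-close. In such a run, one of its points does not arrive in the window of the query, and that point is carried. Hence $x\in C$ or $y\in C$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{sec:descent}

We construct metrics $d_h,\dots,d_0$ and sets $C_{h+1},\dots,C_1$, starting from $d_h:=t+2$ and $C_{h+1}:=Z$. Once the sets $C_i$ with $i>j$ are known, define the \emph{level} of a point and the \emph{core} by
\[
\phi_j(x):=\max\Big\{j,\ \max_{j<i\le h+1}\big(i-t(x,C_i)\big)\Big\},\qquad A_j:=\{x:\phi_j(x)=j\},
\]
where $t(x,\varnothing)=\infty$. Note that $|\phi_j(x)-\phi_j(y)|\le t(x,y)$. For $x\ne y$, let
\[
b_j(x,y):=\begin{cases}\min\big\{t(x,y),\ \max\{\phi_j(x),\phi_j(y)\}\big\}&\text{if }\chi(x)=\chi(y),\\ h&\text{otherwise.}\end{cases}
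\]

\begin{claim}\label{cl:metric}
Any assignment that gives each pair $\{x,y\}$ one of the distances $b_j(x,y)+1$ and $b_j(x,y)+2$ is a metric.
\end{claim}

\begin{proof}
It suffices to show that $b_j(x,z)\le b_j(x,y)+b_j(y,z)$ for distinct $x,y,z$, because the assignment adds at most $2$ on the left and at least $2$ on the right. If the three points do not share a color, the right side is at least $h\ge b_j(x,z)$. So suppose that they do. If both terms on the right equal their $t$-distances, the inequality follows from $b_j\le t$. Otherwise, by symmetry, assume that $b_j(y,z)=\max\{\phi_j(y),\phi_j(z)\}$. Whichever value $b_j(x,y)$ takes, we have $\phi_j(x)\le b_j(x,y)+\phi_j(y)$. Therefore
\[
b_j(x,z)\le\max\{\phi_j(x),\phi_j(z)\}\le b_j(x,y)+b_j(y,z).\qedhere
\]
\end{proof}

We maintain three invariants.
\begin{enumerate}
\item[(I1)] $f(d_j)=f(d_h)$.
\item[(I2)] On every pair, $d_j$ equals $b_j+1$ or $b_j+2$.
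\item[(I3)] On every monochromatic pair inside $A_j$, $d_j$ equals $b_j+2$.
\end{enumerate}
They hold for $j=h$, since $b_h=t$. For $j=h,\dots,1$, call a pair \emph{free} if it is monochromatic, lies inside $A_j$, and has $t$-distance at least $j$. A free pair has $b_j=j$ and $d_j=j+2$. By Claim~\ref{cl:metric}, reducing any collection of free pairs to $j+1$ gives a metric.

\begin{framed}
\noindent\textbf{Phase $j$.} Obtain $d_{j-1}$ from $d_j$ by reducing a largest collection of free pairs to $j+1$, subject to $f(d_{j-1})=f(d_h)$. Let $C_j$ be the set given by (S3) for the metric $d_{j-1}$ and the index $j$.
\end{framed}

The empty collection is feasible by (I1), so the phase is well defined. By maximality, every free pair that was not reduced is sensitive at $d_{j-1}$, and so it meets $C_j$.

\begin{claim}
The invariants hold for $j-1$.
\end{claim}

\begin{proof}
Invariant (I1) holds by construction. The definition of the levels gives $\phi_j=\max\{j,\phi_{j-1}\}$ and $A_{j-1}\subseteq A_j\setminus C_j$. If a pair has a point outside $A_{j-1}$, the larger of its two levels is thus the same under $\phi_{j-1}$ and $\phi_j$. For such pairs, and for pairs with two colors, we have $b_{j-1}=b_j$, and (I2) is preserved.

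Now take a monochromatic pair inside $A_{j-1}$. If its $t$-distance is less than $j$, then it is not free and $b_{j-1}=t=b_j$. So $d_{j-1}=d_j=b_{j-1}+2$ on this pair. Otherwise it is free and avoids $C_j$, so it was reduced. Then $d_{j-1}=j+1=b_{j-1}+2$.
\end{proof}

Part (a) of the lemma is (I1). Part (b) follows from (I2), because $b_0=t$ on pairs with two colors and on pairs that meet $Z$, whose points have level $h+1$. For (c), we bound the number of points at each level.

\begin{claim}\label{cl:levels}
For every integer $a\ge5$, at most $nM^{4-a}$ points have $\phi_0(x)\ge a$.
\end{claim}

\begin{proof}
We have $|C_i|\le nM^{3-i}$ for all $i$. For $i=h+1$, this follows from $k\delta\le\delta nM^{-h}$. A point with $\phi_0(x)\ge a$ has $t(x,C_i)\le i-a<h$ for some $i$ with $a\le i\le h+1$. By (S2), the number of such points is at most
\[
\sum_{i=a}^{h+1}nM^{3-i}\cdot2M^{i-a}\le2h\,nM^{3-a}\le nM^{4-a}.\qedhere
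\]
\end{proof}

It follows that $\sum_x\phi_0(x)\le4n+n/(M-1)\le5n$. In each nonempty color class, open a center at a point of minimum level. By (I2), every point $x$ is within distance $\phi_0(x)+2$ of the center of its class. This solution costs at most $7n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}\label{sec:partition}

In stream order, one metric $t$ forms a skeleton with many different colorings. This lets us choose the coloring after seeing the canonical partition.

Cut $V$ into consecutive \emph{$j$-blocks} of length $kM^j$, the last of which may be shorter. For distinct points with $x\equiv y\pmod k$, let $t(x,y)$ be the least $j$ such that they share a $j$-block, capped at $h$. Let $t(x,y):=h$ for all other pairs. This is an ultrametric, and a ball of radius $r<h$ has at most $M^r$ points. In each $(h-1)$-block, color the points according to some bijection between residues modulo $k$ and colors.

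Every such coloring gives a skeleton. Conditions (S1) and (S2) are immediate. A monochromatic pair inside one $(j-1)$-block has equal residues, so its $t$-distance is less than $j$. Hence the pairs in (S3) lie in different $(j-1)$-blocks. Take these blocks as the windows of Section~\ref{sec:skeleton}. At most $2\delta^2nM^{1-j}$ points are carried in any run, and querying such a pair requires one of its points to be carried. By Lemma~\ref{lem:sens}, the points that are carried with probability at least $1/6$ satisfy (S3).

Let $U_1,\dots,U_k$ be the parts of $f(t+2)$, some possibly empty. They do not depend on $\chi$. Choose the bijections independently and uniformly at random. A pair at $t$-distance $h$ is monochromatic with probability at most $1/k$. So the expected number of ordered pairs $(x,y)\in U_i^2$ with $\chi(x)=\chi(y)$ is at most $|U_i|^2/k+|U_i|M^{h-1}$. If $m_i$ is the largest number of points of one color in $U_i$, then there are at least $m_i^2$ such pairs. By Jensen's inequality and Cauchy--Schwarz,
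\[
\mathbb E\sum_im_i\le\sum_i\left(\frac{|U_i|}{\sqrt k}+\sqrt{|U_i|M^{h-1}}\right)\le\frac n{\sqrt2}+\sqrt{nkM^{h-1}}\le\frac n{\sqrt2}+\frac n{\sqrt M}\le\frac{4n}5.
\]
Fix a coloring with $\sum_im_i\le4n/5$ and apply Lemma~\ref{lem:descent} with $Z:=\varnothing$. The canonical partition for $d_0$ is still $U_1,\dots,U_k$. For any choice of centers, at least $n/5$ points differ in color from the center of their part, and each of them pays at least $h$. The optimum is at most $7n$. \qed

\section{Our Results for Graphs}\label{sec:graph}

In this section, we prove Theorem~\ref{thm:graph}. The input is a connected undirected graph on $V$ with positive edge lengths, and $d$ is its shortest-path metric. A \emph{call} specifies a nonempty set $A$ of sources with offsets $w(y)\ge0$. For every vertex $x$, it returns $F(x):=\min_{y\in A}(w(y)+d(y,x))$ and the smallest $y$ that attains the minimum. We may assume that $n$ is large.

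\subsection{The Lower Bound}

Let $N:=n-k+1\ge n/2$. Let $H$ be an expander on $N$ vertices with unit lengths. That is, for absolute constants $D$ and $c>0$, all degrees are at most $D$, and adding its neighbors enlarges any set of at most $N/2$ vertices by a factor of at least $1+c$. We use the usual consequence \cite{AM85}:
\begin{equation}\label{eq:exp}
\text{if at most $N/2$ vertices of $H$ are within $i$ steps of $X$, then }|X|\le(N/2)(1+c)^{-i}.
\end{equation}

Form $G_0$ by attaching $k-1$ leaves to $H$ with edges of length $n^3$, and let $Z$ be the canonical output on $G_0$. The optimum is at most $n^2$, so the ratio is at least $n$ if $Z$ omits a leaf. Otherwise $Z$ has at most one vertex in $H$. Let $z$ be this vertex, or any vertex of $H$ if there is none. Let $B$ be the ball around $z$ in $H$ of radius $R:=\lfloor\log_D(N/4)\rfloor-1$, so that $|B|\le N/4$.

Set $a:=1+\lceil\log_{1+c}(24q)\rceil$. A \emph{shortcut} is an extra edge of length $2a$ between two vertices of $H$ outside $B$, possibly parallel to an existing edge. Whichever shortcuts we add to $G_0$, the vertices of $H$ outside $B$ remain at distance at least $R$ from $Z$. So $Z$ always costs at least $3NR/4$.

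Consider a run on any of these graphs. A vertex $x$ of $H$ is \emph{exceptional} if, in some call, $F(x)$ differs by at least $a$ from the median of $F$ on $H$.

\begin{claim}\label{cl:exc}
At most $N/24$ vertices are exceptional. Adding shortcuts between other vertices changes no answer in the run.
\end{claim}

\begin{proof}
The function $F$ changes by at most $1$ along an edge of $H$. If $F(x)$ exceeds the median by at least $a$, then all vertices within $a-1$ steps of $x$ lie strictly above the median. The same holds below the median. By \eqref{eq:exp}, each call makes at most $N(1+c)^{1-a}\le N/(24q)$ vertices exceptional.

If $u$ and $v$ are not exceptional, then $|F(u)-F(v)|<2a$ in every call. A path from a source $y$ to a vertex $x$ that uses such a shortcut thus has length strictly greater than $F(x)-w(y)$.
\end{proof}

Let $G$ be obtained from $G_0$ by adding as many shortcuts as possible subject to keeping the canonical output $Z$. Let $E$ be the set of vertices that are exceptional with probability at least $1/6$ on $G$. By Claim~\ref{cl:exc}, $|E|\le N/4$. Adding any missing shortcut changes the canonical output. As in Lemma~\ref{lem:sens}, it then changes the run with probability at least $1/3$, so it has an endpoint in $E$.

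Hence the set $K$ of vertices of $H$ outside $B\cup E$ is a clique of shortcuts, and $|K|\ge N/2$. By \eqref{eq:exp}, at most $N(1+c)^{1-i}$ vertices of $H$ are at least $i\ge1$ steps from $K$. The leaves and one vertex of $K$ form a solution of cost $2aN+O(N)$. The ratio on $G$ is therefore $\Omega(R/a)=\Omega(\log n/\log q)$.

For a deterministic algorithm, let $K$ instead consist of the vertices of $H$ outside $B$ that are not exceptional in the run on $G_0$. Join one vertex of $K$ to all the others by shortcuts. The output is still $Z$ by Claim~\ref{cl:exc}, the same cost bounds hold, and the graph has $O(n)$ edges.

\subsection{The Algorithm}

We build the distance oracle of Thorup and Zwick \cite{TZ05} from greedy hitting sets, as in \cite{RTZ05}, using only calls. Let $s:=\min\{n,\lfloor q^{1/5}\rfloor\}$. For large enough $C$, we have $s\ge(1+\ln n)^2$.

Given $A\subseteq V$, we can list the $s$ members of $A$ nearest to each vertex (or all of them, if $|A|\le s$), with ties broken by index. For each of the first $\lceil s\log n\rceil$ primes, make one call with zero offsets for each nonempty residue class of $A$. This takes $O((s\log n)^3)$ calls. A difference of two indices has fewer than $\log n$ prime factors. So each member of the list of $x$ is separated from all the others by some prime, and is reported to $x$ in the corresponding call. The list consists of the $s$ nearest sources reported to $x$.

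Let $A_0:=V$. Compute the lists for $A_i$. If $|A_i|>s$, choose $A_{i+1}\subseteq A_i$ greedily so that it meets every list, and continue. Then $|A_{i+1}|\le|A_i|(1+\ln n)/s\le|A_i|/\sqrt s$. The last index is $L=O(1+\log n/\log q)$, and we make $O(s^3\log^4n)\le q$ calls in total. Join each vertex to the members of all its lists by edges of their true lengths, and let $d'\ge d$ be the resulting metric.

We claim that $d'\le(2L+1)d$. Fix $x$ and $y$, and suppose that $d(x,A_i)\le i\cdot d(x,y)$, as holds for $i=0$. Let $p$ be the member of $A_i$ nearest to $x$. If $p$ is in the list of $y$, as it is when $i=L$, then $d'(x,y)\le(2i+1)d(x,y)$. Otherwise $d(y,A_{i+1})\le d(y,p)\le(i+1)d(x,y)$, and we continue with $x$ and $y$ exchanged. Running the deterministic $O(1)$-approximation of \cite{MP00} on $d'$ now gives an $O(L+1)$-approximation for $d$.

\section{Our Results for $k$-Means}\label{sec:means}

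In this section, all costs are sums of squared distances.

\begin{theorem}
Under their respective hypotheses, Theorems~\ref{thm:main}, \ref{thm:alg} and~\ref{thm:graph} hold for $k$-means with every approximation ratio squared.
\end{theorem}

\begin{proof}
For the lower bounds, we use the same constructions. In Section~\ref{sec:lower}, the canonical centers cost at least $nh^2/2$. By Claim~\ref{cl:levels}, the optimum is at most $\sum_x(\phi_0(x)+2)^2=O(n)$. In Section~\ref{sec:graph}, the canonical centers cost at least $3NR^2/4$ and the optimum is $O(a^2N)$. The algorithm for graphs carries over because $d\le d'\le(2L+1)d$.

For the scan algorithm, we use the following results of \cite[Section~7]{CF25}, where $0<\epsilon<1/6$. The set $Y$ in Lemma~\ref{lem:tools}(a) costs at most $(1+O(\epsilon))\cost(X,U)+O(1/\epsilon)\,\OPT_k(U)$. The same bound holds for the result of reducing a set $X$ of at most $4k$ centers to $2k$ centers by reverse greedy. Parts (b) and (d) hold with different constants.

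An iteration in the proof of Lemma~\ref{lem:restricted} now replaces $e$ by at most
\[
(1/2+O(\epsilon))\,e+O(\epsilon)\,\cost(X,U)+O(1/\epsilon)\,\OPT_k(U).
\]
For small enough $\epsilon$, after $O(\log(n\Delta))$ iterations the cost is at most $(1+O(\epsilon))\cost(X,U)+O(1/\epsilon)\,\OPT_k(U)$. Hence $c_i\le(1+O(\epsilon))c_{i-1}+O(1/\epsilon)\,\OPT_k(V)$. Taking $\epsilon$ to be a small multiple of $1/\ell$ gives $c_\ell=O(\ell^2)\,\OPT_k(V)$.
\end{proof}

\appendix

\section{A Barrier for Unrestricted Distance Queries}\label{sec:barrier}

The following theorem limits how a lower bound for $\tilde O(n)$ unrestricted queries could be proved. Counting sensitive pairs cannot give a super-constant ratio, and neither can any method that also applies to quantum algorithms. The construction adapts the formulas for approximate majority of Ajtai \cite{Ajt83} and Lautemann \cite{Lau83}.

\begin{theorem}
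There is a function $f$ that maps each $n$-point metric to a $301$-approximate $1$-median and has the following properties. For every metric $d$, some $O(n\log n)$ of its distances determine $f(d)$. Moreover, a bounded-error quantum algorithm computes $f$ with $\tilde O(n)$ distance queries.
\end{theorem}

\begin{proof}
Let $s$ be the least odd integer with $5^s\ge8n$. For each $r\in V$, choose independent random permutations $\pi_{r,1},\dots,\pi_{r,s}$ of $V$. Given a set $B$ of at most $n/100$ points, call $r$ \emph{good} if, for every $y$, fewer than half of $\pi_{r,1}(y),\dots,\pi_{r,s}(y)$ lie in $B$. Each $r$ fails independently, with probability at most $n2^s100^{-s/2}\le1/8$. So all $r\notin B$ fail with probability at most $8^{-n/2}<2^{-n}$. We can therefore fix the permutations so that every such $B$ has a good $r\notin B$. Define
\[
F(r):=\max_{y\in V}\ \operatorname*{median}_{1\le i\le s}\ d(r,\pi_{r,i}(y)),
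\]
and let $f(d)$ be the smallest minimizer $r^\star$ of $F$.

Let $o$ be an optimal center, $\mu:=\OPT_1(V)/n$, and $B:=\{x:d(x,o)>100\mu\}$. Then $|B|\le n/100$, and a good $r\notin B$ has $F(r)\le200\mu$. Hence $F(r^\star)\le200\mu$. Averaging over $y$ shows that more than half of all points are within $200\mu$ of $r^\star$. One of them lies outside $B$, so $d(r^\star,o)\le300\mu$. This gives the ratio.

Now fix all distances from $r^\star$ and, for each other $r$, the $s$ distances for one $y$ that attains $F(r)$. In any metric that agrees with these, $F(r^\star)$ is the same and no other $F(r)$ is smaller. So they determine $f(d)$. Finally, quantum maximum finding \cite{DH96} computes one value $F(r)$ with $\tilde O(\sqrt n)$ queries and inverse polynomial error. Quantum minimum finding then locates the least pair $(F(r),r)$ with $O(\sqrt n)$ such evaluations.
\end{proof}

\end{document}
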